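\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Hc}{\mathcal{H}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Int}{int}

\title{A Sharp Dimension Threshold for Modular Approximation\\ in Deep Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cascade of modules can keep improving its prediction only if the target remains recoverable from every intermediate state. Wang's Modular Approximation theorem asserts that universal modules $\R^m\to\R^m$ can always achieve this. We show that the assertion is false and determine when it holds. For ReLU modules and inputs on a $d$-dimensional polyhedron or submanifold, with $(d,m)\ne(2,4)$, it holds if and only if $m\ge 2d$. In that range we prove a stronger conclusion: one infinite cascade follows any prescribed error schedule, and its error decreases strictly at every input. This includes the critical dimension $m=2d$, where injective approximation is impossible in general. For $m<2d$ the assertion fails for every continuous activation, whatever the size of the modules. We also find the sharp Hausdorff dimension threshold for general compact input sets. Finally, for $d\neq2$, progressive classification into $n$ classes by ReLU modules needs state dimension exactly $\max\{2d,n-1\}$.
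\end{abstract}

\section{Introduction}

Modern deep networks are built by stacking blocks, and a common explanation of their success is that each block refines the work of the previous ones. Classical universal approximation theorems \cite{cybenko,pinkus} do not justify this picture. They concern the final output only, and a smaller tolerance may require an entirely different network.

Wang \cite{wang} proposed a modular framework for this question. Each block is drawn from a class with the universal approximation property (UAP), and each intermediate state must determine the target, a condition called Target Recoverability (TR). Theorem~1 of \cite{wang} asserts that, on every compact subset of $\R^m$, every continuous $\R^m$-valued target has arbitrarily accurate cascades with decreasing error bounds and TR at every depth.

Later work has studied progressive approximation for particular architectures. Wang, Wei and Li \cite{wwl} obtain residual networks whose errors do not increase with depth, but their trajectory theorem does not assert convergence to zero. Zhang, Shen and Xu \cite{zsx1,zsx2} construct convergent infinite networks of fixed width. These use additional coordinates to keep input information, and they do not identify how many coordinates are needed. A separate literature studies the minimum number of neurons per layer when the whole network may change with the tolerance \cite{hwang,kmp,yzz,cw}.

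Two problems remain. First, the theorem of \cite{wang} is incorrect as stated, so its true range has to be found. Second, the natural repair is to make every module injective, and this asks for too much. Injectivity is necessary when one representation must serve all targets \cite{kb}, whereas TR concerns a single target. For $d$-dimensional inputs, injective networks are universal when $m\ge 2d+1$ \cite{puthawala}, and stable self-intersections rule this out when $m=2d$ \cite{kmp,yzz}.

This paper addresses both problems. The main idea is to allow collisions between inputs, but to move each one to a pair at which the target itself takes equal values. The contributions are the following.

\begin{itemize}
\item We prove the exact threshold $m\ge2d$ for modular approximation by ReLU modules, apart from the exceptional pair $(d,m)=(2,4)$. It is one dimension below the threshold for injective networks. When it is met, a single infinite cascade serves all tolerances.
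\item Below the threshold, we construct a bounded target for which every cascade satisfying TR has error at least $1/2$. The construction applies to every continuous activation.
\item We determine the Hausdorff dimension threshold for general compact input sets, and the exact state dimension needed for progressive classification.
\end{itemize}

\section{Theoretical Analysis of Target Recoverability in Module Networks}

\subsection{Problem Setup}

Fix a nonempty compact set $\X\subset\R^m$ and a continuous target $f:\X\to\R^m$. Modules $H_i$ are chosen from classes $\Hc_i$ of continuous maps $\R^m\to\R^m$. The state at depth $i$ is
$$
\phi_i=H_i\circ\cdots\circ H_1|_{\X}.
$$
We call $m$ the \emph{state dimension}. As in \cite{wang}, the internal size of a module is unrestricted. We write $\|\cdot\|$ for the Euclidean norm and $\|g\|_{\X}=\sup_{x\in\X}\|g(x)\|$.

A \emph{polyhedron} is a finite union of closed simplices. A \emph{PL map} is a continuous piecewise affine map with finitely many pieces. A \emph{$d$-dimensional domain} is either a polyhedron of dimension $d$, or a compact subset with nonempty relative interior of an embedded $d$-dimensional $C^1$ submanifold.

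\subsection{Key Assumptions and Preliminaries}

\textbf{Condition (Target Recoverability).} The \emph{double pairs} of a map $g$ form the set
$$
\Delta(g)=\{(x,y): x\ne y,\ g(x)=g(y)\}.
$$
A continuous map $\phi$ on $\X$ satisfies TR if $\Delta(\phi)\subset\Delta(f)$. Since $\phi:\X\to\phi(\X)$ is a quotient map, this is equivalent to $f=h\circ\phi$ for a continuous $h$ on $\phi(\X)$.

If an infinite cascade converges to $f$, then every $\phi_i$ satisfies TR, because two inputs that collide at one depth stay together at all later depths.

A class has the UAP if its restrictions are dense in $C(\K,\R^m)$ for every compact $\K\subset\R^m$. This hypothesis alone gives TR only for trivial targets.

\begin{proposition}\label{prop:uap}
A target $f$ admits arbitrarily accurate cascades with TR at every depth, for every choice of classes with the UAP, if and only if $f$ is locally constant.
\end{proposition}

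\noindent\textbf{Proof.} Suppose that $f$ is constant on no neighborhood of some $p\in\X$. The continuous maps that are constant near $p$ form a class with the UAP, and none of them satisfies TR. Conversely, a locally constant $f$ takes finitely many values. Any map whose error is less than half the smallest gap between these values satisfies TR, so one module suffices. \hfill$\square$

\medskip
The proof in \cite{wang} infers that two dense sets intersect, which need not be true. Its lemma that TR maps are dense also fails: for $\X=[0,1]$ and $f(x)=x$, the TR maps are the strictly monotone ones. We therefore use the following assumptions, each imposed on all the classes $\Hc_i$.

\medskip\noindent
\textbf{Assumption 1 (PL Expressiveness).} The class contains every PL map $\R^m\to\R^m$.

This holds for ReLU networks with $\lceil\log_2(m+1)\rceil$ hidden layers \cite{arora}, and hence for residual blocks built from them.

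\medskip\noindent
\textbf{Assumption 2 (Lipschitz UAP).} The members of the class are locally Lipschitz. For every smooth map $\Theta$, closed ball $B$ and $\delta>0$, some member $H$ satisfies $\|H-\Theta\|_B+\Lip((H-\Theta)|_B)<\delta$.

This holds for ReLU networks, by interpolation on a fine grid. It also holds for networks with one hidden layer and any nonpolynomial $C^1$ activation \cite[Theorem 4.1]{pinkus}.

\medskip\noindent
\textbf{Assumption 3 (Countable Equicontinuity).} For every closed ball $B$, the class is a countable union of families that are uniformly bounded and equicontinuous on $B$.

This holds for any countable collection of architectures that depend continuously on the input and on finitely many real parameters: group the networks by architecture and by an integer bound on the parameters. In particular, it holds for the class of all feedforward networks with a given continuous activation. It also holds for any class of locally Lipschitz maps. The class of ReLU networks satisfies all three assumptions.

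\subsection{Main Result}

\begin{theorem}[Sharp Modular Approximation]\label{th:main}
Let $\X\subset\R^m$ be a $d$-dimensional domain.
\begin{enumerate}
\item[(i)] Suppose that $m\ge2d$, $(d,m)\ne(2,4)$, and Assumption 1 holds. For every continuous $f:\X\to\R^m$ and every sequence $\varepsilon_1>\varepsilon_2>\cdots>0$, there is one infinite sequence of modules $H_i\in\Hc_i$ such that every $\phi_i$ satisfies TR and
\begin{equation}\label{eq:schedule}
\varepsilon_{i+1}<\|\phi_i(x)-f(x)\|<\varepsilon_i\qquad\text{for all }x\in\X,\ i\ge1.
\end{equation}
\item[(ii)] Suppose that $m<2d$ and Assumption 3 holds. There is a continuous $f:\X\to[-1,1]^m$ such that, for every $N\ge1$ and all modules $H_i\in\Hc_i$,
$$
\phi_N\text{ satisfies TR}\quad\Longrightarrow\quad\|\phi_N-f\|_{\X}\ge\tfrac12 .
$$
In particular, no infinite cascade converges uniformly to $f$.
\end{enumerate}
\end{theorem}

\noindent\textit{Note:} For ReLU modules and $(d,m)\neq(2,4)$, the conclusion of \cite[Theorem 1]{wang} therefore holds for all targets on $\X$ exactly when $m\ge2d$. It fails on $[0,1]^m$ for every $m$. Ordinary universal approximation, without TR, is unaffected.

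\medskip
A companion statement covers irregular input sets and smooth activations.

\begin{theorem}[General Compact Sets]\label{th:general}
Let $m\ge1$.
\begin{enumerate}
\item[(i)] If a compact set $\X\subset\R^m$ has zero $\lceil m/2\rceil$-dimensional Hausdorff measure, then the conclusion of Theorem~\ref{th:main}(i) holds under Assumption 2.
\item[(ii)] There is a compact set $\X\subset\R^m$ of Hausdorff dimension $\lceil m/2\rceil$ on which the conclusion of Theorem~\ref{th:main}(ii) holds under Assumption 3.
\end{enumerate}
\end{theorem}

\subsection{Proof Sketch: Moving Collisions to Harmless Positions}

The positive results reduce to a statement about one module. It must approximate a given map, satisfy TR, and produce a set of states to which the same statement applies again. Appendix~\ref{app:construct} carries out this induction.

The main case is $m=2d$, treated in Appendix~\ref{app:critical}. A generic PL approximation has finitely many double pairs, but the target values at such a pair are only nearly equal. For $d\ge3$, we select finitely many pairs with exactly equal target values before choosing the approximation. We join each accidental double pair to a selected pair by two segments, and fill the image of these segments with a cone. Collapsing the segments and the cones leaves only selected pairs. In the plane there is no room for the cones. There we redraw the map inside discs, and a greedy choice of discs makes the process terminate.

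Appendix~\ref{app:thin} treats general compact sets by pushing them toward a low-dimensional grid skeleton.

For the negative results, in Appendix~\ref{app:obstruction}, the target makes one sheet of $\X$ cross a family of sheets indexed by a very thin Cantor set. Accuracy forces these crossings to persist, and TR fixes their positions exactly. The state map must then send a whole segment into a set of length zero. It is therefore constant on that segment, which contradicts TR.

\subsection{Discussion}

\textbf{The exceptional pair.} The exclusion of $(2,4)$ is necessary. Giffen found a topological embedding $f$ of the torus in $\R^4$ that is not a uniform limit of PL embeddings; see \cite{matsumoto} and \cite[Chapter 6]{dv}. On a polyhedral torus in $\R^4$, TR for this target means injectivity, so ReLU cascades satisfying TR cannot approach it. None of our proofs uses this example.

\medskip\noindent
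\textbf{Sources of the methods.} The framework and the induction through recovery maps are from \cite{wang}. Removing double points by arcs and cones goes back to van Kampen and to Penrose, Whitehead and Zeeman \cite{pwz}. We adapt it to relocate double points that cannot be removed, and we finish with the PL approximation theorems in \cite{bryant,moise}. Theorem~\ref{th:general}(i) combines a classical grid argument of Federer--Fleming type with holonomic approximation \cite{em}. It may be compared with \cite{syc}, where generic injectivity is proved under a bound on box dimension. Stable intersections were used for width lower bounds in \cite{kmp,yzz}. A single intersection does not obstruct TR, which is why we need a Cantor family of them.

\medskip\noindent
\textbf{Scope.} Our results concern the dimension of the state passed between modules. Unlike \cite{zsx1,zsx2}, they do not bound the number of neurons, and they do not address training. The positive result at $m=2d$ is proved only under Assumption 1.

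\section{Probability Approximation: The Exact State Dimension for Classification}

We now let the input lie in a Euclidean space $\R^\ell$ of any dimension. Consider ReLU modules $H_1:\R^\ell\to\R^m$ and $H_i:\R^m\to\R^m$ for $i\ge2$, together with affine readouts $W_i:\R^m\to\R^n$. The prediction at depth $i$ is
$$
\hat{\mathbf p}_i=\mathrm{Softmax}\circ W_i\circ\phi_i .
$$
Call $m$ \emph{sufficient for $(d,n)$} if the following holds. On every $d$-dimensional domain, every continuous $n$-class posterior $\mathbf p$ with positive entries is the uniform limit of the predictions of one infinite cascade.

\begin{theorem}\label{th:class}
Let $d\ge1$, $d\ne2$ and $n\ge2$. Then $m$ is sufficient for $(d,n)$ if and only if $m\ge\max\{2d,n-1\}$. In that case one fixed linear readout serves all depths and all posteriors.
\end{theorem}

\noindent\textbf{Proof.} Put $\mathbf z=(\log(p_k/p_n))_{k<n}$, so that $\mathbf p=\mathrm{Softmax}(\mathbf z,0)$.

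\emph{Sufficiency.} Pad $\mathbf z$ with zeros to obtain a target $f:\X\to\R^m$. The construction of Appendix~\ref{app:construct} allows any input space $\R^\ell$, so it gives a cascade with $\phi_i\to f$ uniformly. Take $W_i(y)=(y_1,\dots,y_{n-1},0)$. Since Softmax is Lipschitz, $\hat{\mathbf p}_i\to\mathbf p$ uniformly.

\emph{Necessity of $m\ge n-1$.} Choose $\mathbf p$ so that $\mathbf z$ takes affinely independent values at some $n$ inputs. For large $i$, the log-ratios of $\hat{\mathbf p}_i$ at these inputs are also affinely independent. They lie in an affine image of $\R^m$, so $m\ge n-1$.

\emph{Necessity of $m\ge2d$.} Let $\X\subset\R^{2d+3}$ be the $d$-skeleton of the standard $(2d+2)$-simplex. The van Kampen--Flores theorem \cite[Theorem 5.1.1]{matousek} states that every continuous map $\X\to\R^{2d}$ identifies two points lying in disjoint faces. Set
$$
F(x)=\sum_{j=1}^{2d+3}(x_j)^j,\qquad \mathbf p=\mathrm{Softmax}(F,0,\dots,0).
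$$
Suppose that $m\le2d-1$ and $\hat{\mathbf p}_i\to\mathbf p$. Then $\phi_1$ is PL and $\Delta(\phi_1)\subset\Delta(F)$.

Let $Z$ be the set of double pairs of $\phi_1$ whose two points lie in disjoint faces. If $Z$ were finite, some linear functional $L$ would separate all these pairs, and $(\phi_1,L)$ would contradict the van Kampen--Flores theorem. Hence, for some disjoint faces $\sigma,\tau$, the polyhedron $Z\cap(\sigma\times\tau)$ is infinite. It therefore contains a segment $(x+tu,y+tv)$, $0\le t\le1$, with $(u,v)\ne0$.

The vectors $u$ and $v$ have disjoint supports. If $j\ge1$ is the largest index in either support, then $F(x+tu)-F(y+tv)$ is a polynomial in $t$ of degree exactly $j$. It cannot vanish on all of $[0,1]$, which contradicts $\Delta(\phi_1)\subset\Delta(F)$. \hfill$\square$

\medskip
On this skeleton, every injective representation needs at least $2d+1$ coordinates. Thus, for $n\le2d+1$, the optimal cascades necessarily lose information about the input.

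\section{Conclusion}

Universality of the individual modules does not guarantee that a cascade can keep refining its prediction. The state must also be large enough relative to the dimension of the data. For ReLU modules the exact requirement is $m\ge2d$, with the single exception of $d=2$, $m=4$. When it is met, one infinite network improves at every depth and every input. Below it, no continuous activation restores the property.

\appendix

\section{Constructive Proof}\label{app:construct}

We derive part (i) of Theorems~\ref{th:main} and~\ref{th:general} from two lemmas, which are proved in Appendices~\ref{app:critical} and~\ref{app:thin}.

\begin{lemma}\label{lem:critical}
Let $m\ge2d$ and $(d,m)\ne(2,4)$. Let $\K\subset\R^\ell$ be a compact subset of a polyhedron of dimension at most $d$, or of an embedded $d$-dimensional $C^1$ submanifold. For every continuous $f:\K\to\R^m$ and $\varepsilon>0$, there is a PL map $H:\R^\ell\to\R^m$ such that
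$$
\|H-f\|_{\K}<\varepsilon,\qquad\Delta(H|_{\K})\subset\Delta(f),
$$
and $H(\K)$ lies in a polyhedron of dimension at most $d$.
\end{lemma}

\begin{lemma}\label{lem:thin}
Let $\K\subset\R^m$ be compact with zero $\lceil m/2\rceil$-dimensional Hausdorff measure, and let $\Hc$ satisfy Assumption 2. For every continuous $f:\K\to\R^m$ and $\varepsilon>0$, some $H\in\Hc$ is injective on $\K$ and satisfies $\|H-f\|_{\K}<\varepsilon$.
\end{lemma}

In each lemma, $H(\K)$ again satisfies the hypothesis on $\K$. For Lemma~\ref{lem:thin}, this is because Lipschitz maps preserve Hausdorff null sets.

\paragraph{Base Case.} Let $\phi_0$ be the identity of $\X$. It satisfies TR, and $\K_0=\X$ satisfies the hypothesis of the relevant lemma.

\paragraph{Inductive Step.} Suppose that $\phi_{i-1}$ satisfies TR and that $\K_{i-1}=\phi_{i-1}(\X)$ satisfies that hypothesis. Write $f=h\circ\phi_{i-1}$ with $h$ continuous on $\K_{i-1}$. Let $e_1$ be the first coordinate vector, and put
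$$
c_i=\frac{\varepsilon_i+\varepsilon_{i+1}}2,\qquad \delta_i=\frac{\varepsilon_i-\varepsilon_{i+1}}2 .
$$
Apply the lemma to $h+c_ie_1$ with tolerance $\delta_i$, and call the resulting module $H_i$. Since $\Delta(H_i|_{\K_{i-1}})\subset\Delta(h)$, the map $\phi_i=H_i\circ\phi_{i-1}$ satisfies TR. Moreover,
$$
\|\phi_i(x)-f(x)-c_ie_1\|<\delta_i\qquad(x\in\X),
$$
which gives \eqref{eq:schedule} by the triangle inequality. The set $\K_i=H_i(\K_{i-1})$ again satisfies the hypothesis, so the induction continues indefinitely. \hfill$\square$

\section{Target-Recoverable Approximation in the Critical Dimension}\label{app:critical}

We prove Lemma~\ref{lem:critical}. Since $\varepsilon$ is arbitrary, an error bounded by a fixed multiple of $\varepsilon$ is enough. We use the following published result.

\medskip\noindent
\textbf{PL approximation of embeddings.} \emph{A topological embedding of a $d$-dimensional polyhedron in $\R^m$ is a uniform limit of PL embeddings if $m-d\ge3$ \cite{bryant}, or if $(d,m)=(1,2)$ \cite[Section 6]{moise}.}

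\medskip
We also use an elementary \emph{gluing construction}. Let $S$ be a finite subset of a polyhedron $Y$, with an equivalence relation $\sim$ on $S$. Take a triangulation so fine that the points of $S$ are vertices at mutual edge distance at least three. Identifying equivalent vertices then neither collapses a simplex nor merges two simplices of positive dimension. So $Y/{\sim}$ is a polyhedron of the same dimension, and the quotient map is simplicial.

\medskip\noindent
\textbf{1. Reduction to polyhedra.}

Suppose that $\K$ lies in a $C^1$ submanifold $M$. We construct a PL map $Q:\R^\ell\to\R^\ell$ that is injective on $\K$ and sends $\K$ into a polyhedron of dimension at most $d$.

In a small open box around each $p\in\K$, the manifold is a graph $v=\gamma(u)$, where $u$ consists of $d$ of the coordinates and $v$ of the others. Let $\chi$ be a smooth cutoff supported in this box and equal to $1$ on a ball $B(p,3\rho)$. The $C^1$ map
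$$
q(u,v)=\bigl(u,\ v+\chi(u,v)(\gamma(u)-v)\bigr)
$$
fixes $M$ pointwise, is the identity outside the box, and depends only on $u$ in $B(p,3\rho)$. Choose finitely many such maps $q_1,\dots,q_r$ whose balls $B(p_j,\rho_j)$ cover $\K$.

Let $Q_j$ be the PL interpolant of $q_j$ on the standard (Kuhn) triangulation of a cubical grid of mesh $\eta$. It is the identity outside a bounded set. On each simplex, each partial derivative of $Q_j$ is a difference quotient of $q_j$ along an edge in that coordinate direction. Hence $Q_j\to q_j$ uniformly and $\Lip(Q_j-q_j)\to0$ as $\eta\to0$. For small $\eta$, it also follows that $Q_j$ depends only on its $d$ coordinates $u$ in $B(p_j,2\rho_j)$.

These two kinds of convergence pass to compositions. Indeed, if $G\to g$ in both senses and $g$ is Lipschitz, write
$$
Q_j\circ G-q_j\circ g=(Q_j-q_j)\circ G+(q_j\circ G-q_j\circ g).
$$
The first term has Lipschitz constant tending to zero. The second has derivative $Dq_j(G)DG-Dq_j(g)Dg$ almost everywhere, and this tends to zero in $L^\infty$.

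Since $q_r\circ\cdots\circ q_1$ is the identity on $\K$, the map $Q=Q_r\circ\cdots\circ Q_1$ is injective on $\K$ for small $\eta$. Also, $Q_{j-1}\circ\cdots\circ Q_1$ then sends $\K\cap B(p_j,\rho_j)$ into $B(p_j,2\rho_j)$. So $Q(\K)$ lies in finitely many PL images of $d$-cubes, as required.

Replace $\K$ by $Q(\K)$ and $f$ by $f\circ(Q|_{\K})^{-1}$. By Tietze's extension theorem, we may now assume in both cases that $f$ is defined on a polyhedron $Y$ of dimension at most $d$. It suffices to construct $H$ on $Y$. To extend it to $\R^\ell$, triangulate a large simplex that contains $Y$ in its interior, with a suitable subdivision of $Y$ as a subcomplex. Send the remaining vertices and the exterior to $0$.

\medskip\noindent
\textbf{2. Reduction to finitely many double pairs.}

If $2\dim Y<m$, take a fine triangulation and place its vertices in general position near their $f$-values. This gives an injective PL approximation. So assume $\dim Y=d$ and $m=2d$, where $d=1$ or $d\ge3$. Steps 3 and 4 prove the following.

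\medskip\noindent
\textbf{Claim.} \emph{The map $f$ is a uniform limit of continuous maps $g:Y\to\R^{2d}$ for which $\Delta(g)$ is a finite subset of $\Delta(f)$.}

\medskip
Given such a $g$, glue its double pairs. Then $g$ induces a topological embedding of the polyhedron $Y/{\sim}$ in $\R^{2d}$. Approximate it by a PL embedding and compose with the quotient map. This gives a PL map $H$ close to $g$ with $\Delta(H)=\Delta(g)$, which proves the lemma.

\medskip\noindent
\textbf{3. Proof of the Claim for $d\ge3$.}

\emph{Selecting exact collisions.} Fix a triangulation $K$ of $Y$ with $\diam f(\sigma)<\varepsilon$ for every closed simplex $\sigma$. For each pair $\sigma,\tau$ of $d$-simplices, possibly equal, with $f(\sigma)\cap f(\tau)\ne\emptyset$, select $a\in\sigma$ and $b\in\tau$ with $f(a)=f(b)$. Let $S$ be the finite set of selected points, and declare $a\sim b$ when $f(a)=f(b)$. Choose $\delta\in(0,\varepsilon)$ such that any two disjoint sets $f(\sigma),f(\tau)$ are more than $2\delta$ apart.

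Apply the gluing construction to a fine subdivision of $K$. Place the vertices of $Y/{\sim}$ generically near their $f$-values, and extend affinely. This gives a PL map $\psi:Y\to\R^{2d}$ with $\|\psi-f\|_Y<\delta$.

Any set of at most $2d+1$ vertex images is affinely independent. So two distinct open simplices of $Y/{\sim}$ can have intersecting images only if they are $d$-simplices with no common vertex. Generically, two such images share at most one point, and three share none. Thus, apart from the pairs $a\sim b$, the double pairs of $\psi$ form finitely many mutually disjoint sets $\{x,y\}$. Their points lie outside $S$ and in the interiors of $d$-simplices of $K$. Let $E$ be the set of these points.

For such a pair, with $x\in\Int\sigma$ and $y\in\Int\tau$, we have $\|f(x)-f(y)\|<2\delta$. Hence $f(\sigma)$ meets $f(\tau)$, and we can assign \emph{anchors}
$$
a(x)\in S\cap\sigma,\qquad a(y)\in S\cap\tau,\qquad a(x)\sim a(y).
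$$

\emph{Joining the points to their anchors.} Order the points of $E$. Precompose $\psi$ with a PL homeomorphism of $Y$ supported in tiny disjoint neighborhoods of these points. This moves the points of $E$ slightly and preserves all the properties above. Since $d\ge3$, we can arrange that each $x\in E\cap\sigma$ avoids the affine hull of any three or fewer points taken from $S$ and from the earlier points of $E$.

The half-open segments $(a(x),x]$ lie in the interiors of their $d$-simplices. By the choice just made, they miss $S$ and are pairwise disjoint. So the sets
$$
T_a=\{a\}\cup\bigcup_{x\in E:\ a(x)=a}[a,x]\qquad(a\in S)
$$
are pairwise disjoint, and $T_a$ meets only those closed simplices of $K$ that contain $a$.

For each equivalence class $A\subset S$, put $T_A=\bigcup_{a\in A}T_a$ and $C_A=\psi(T_A)$. Every double pair of $\psi$ lies within a single $T_A$. Therefore $\psi^{-1}(C_A)=T_A$, and the sets $C_A$ are pairwise disjoint. Each $C_A$ is a polyhedron of dimension at most one. It lies in the open ball $B_A$ of radius $2\varepsilon$ around the point $f(A)$.

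\emph{Filling with cones.} Treat the classes in turn. Choose $o_A\in B_A$, and let $W_A$ be the union of the segments from $o_A$ to the points of $C_A$. Let $Z$ be the union of $\psi(Y)$ and the earlier cones, a polyhedron of dimension at most $d$. We require $o_A$ to avoid the affine hull of $\alpha\cup\beta$ for every simplex $\alpha$ of $C_A$ and every simplex $\beta$ of $Z$. This is possible because these hulls have dimension at most $d+2<2d$.

If $(1-t)c+to_A\in\beta$ with $c\in\alpha$ and $t>0$, then $o_A$ would lie in such a hull. Hence $W_A\cap Z=C_A$. It follows that the cones are pairwise disjoint and that
\begin{equation}\label{eq:preimage}
\psi^{-1}(W_A)=T_A .
\end{equation}

\emph{Collapsing.} For a compact set $W$ that is star-shaped about $o$, and for $\theta>0$, consider the map
$$
y\longmapsto o+\min\{1,\dist(y,W)/\theta\}\,(y-o).
$$
The distance to $W$ is nondecreasing along each ray from $o$. So this map sends exactly $W$ to $o$ and is injective off $W$. It maps the closed $\theta$-neighborhood of $W$ into itself and fixes all other points.

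Choose $\theta$ so small that two conditions hold. The closed $\theta$-neighborhoods of the $W_A$ are disjoint and lie in the respective balls $B_A$. Those of the $T_a$ are disjoint and meet only simplices of $K$ containing the respective point $a$. Collapsing all the $W_A$ to their apexes gives $\Lambda:\R^{2d}\to\R^{2d}$, which moves points by less than $4\varepsilon$. Collapsing each $T_a$ to $a$ gives a map $\lambda$ on $Y$.

The map $\lambda$ sends each simplex $\sigma$ of $K$ onto itself. Indeed, the collapse at $a$ fixes $\sigma$ if $a\notin\sigma$. If $a\in\sigma$, each maximal segment in $\sigma$ starting at $a$ ends in a face not containing $a$. Both its ends are fixed, so it is mapped onto itself.

Thus $\lambda:Y\to Y$ is a quotient map whose only nontrivial fibers are among the sets $T_a$. Since $\Lambda\circ\psi$ is constant on each of them, there is a continuous $g$ with
$$
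g\circ\lambda=\Lambda\circ\psi .
$$
By \eqref{eq:preimage}, every double pair of $\Lambda\circ\psi$ lies within one $T_A$. So every double pair of $g$ lies within one class $A$, and $\Delta(g)$ is a finite subset of $\Delta(f)$. Finally,
$$
\|g(\lambda x)-f(\lambda x)\|\le\|\Lambda\psi(x)-\psi(x)\|+\|\psi(x)-f(x)\|+\|f(x)-f(\lambda x)\|<6\varepsilon .
$$
Since $\lambda$ is surjective, this proves the Claim for $d\ge3$.

\medskip\noindent
\textbf{4. Proof of the Claim for $d=1$.}

Triangulate $Y$ so that $\diam f(e)<\varepsilon$ for every edge $e$. A \emph{cell} is a vertex or a closed edge. A \emph{configuration} is a pair $(g,R)$, with $g:Y\to\R^2$ continuous and $R\subset Y$ compact, such that:
\begin{enumerate}
\item[(a)] $g=f$ on $R$, and $g(R)\cap g(Y\setminus R)=\emptyset$;
\item[(b)] $\Delta(g)\subset\Delta(f)$, and $\Delta(g)\setminus(R\times R)$ is finite;
\item[(c)] for every cell $e$, the set $g(e)$ lies in the closed $\varepsilon$-neighborhood of $f(e)$.
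\end{enumerate}
We start from $(f,Y)$. A configuration with $R=\emptyset$ proves the Claim with error at most $2\varepsilon$.

\emph{One move.} Call a closed disc $D$ with center $z\in g(R)$ and radius in $(0,\varepsilon]$ \emph{admissible} if $z\in g(e)$ for every cell $e$ whose image meets $D$. By (a), such a cell has $z\in f(R\cap e)$. There are finitely many cells, so admissible discs exist whenever $R\ne\emptyset$.

For each edge $e$ whose image meets $D$, choose $t_e\in e$ with $g(t_e)=z$. Let $J_e$ be the smallest closed subinterval of $e$ containing $e\cap g^{-1}(D)$. Each endpoint of $J_e$ is either mapped to $\partial D$ or is a vertex mapped to $z$. The point $t_e$ divides $J_e$ into one or two nondegenerate intervals.

Keep $g$ at the endpoints of all these intervals. Redraw their interiors as pairwise disjoint simple paths in $\Int D\setminus\{z\}$. This is possible because each path either joins $z$ to $\partial D$ or is a loop at $z$. For the first kind use radii, slightly bent if their outer ends coincide. For the second kind use small loops between the radii.

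Call the new map $g'$, and put $R'=R\setminus(g')^{-1}(\Int D)$. Every point whose value changed is now mapped into $\Int D$, so (a) persists. The only collisions in $\Int D$ are at $z$, among finitely many points whose values did not change, so (b) persists. An edge $e$ is modified only if $z\in f(e)$, so (c) persists. Thus $(g',R')$ is a configuration, and $f(R')$ misses $\Int D$.

\emph{Termination.} At the configuration $(g_n,R_n)$, choose an admissible disc whose radius $\rho_n$ exceeds half the supremum of all admissible radii, over all centers. Let $z_n$ be its center. Suppose that $R_n$ never becomes empty. For $k>n$ we have $\|z_k-z_n\|\ge\rho_n$. The centers lie in the compact set $f(Y)$, so $\rho_n\to0$.

Choose $z\in\bigcap_nf(R_n)$, and consider a cell $e$. If $z\in f(R_n\cap e)$ for all $n$, then $z\in g_n(e)$ for all $n$. Otherwise there are $c>0$ and $n_0$ such that
$$
\dist(z,f(R_n\cap e))>2c\quad\text{and}\quad\rho_n<c\qquad(n\ge n_0),
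$$
where the distance to the empty set is infinite. By (a), $z\notin g_{n_0}(e)$. Later moves add points to the image of $e$ only within discs of radius less than $c$ centered in $f(R_n\cap e)$. Hence
$$
\dist(z,g_n(e))\ge\min\{c,\dist(z,g_{n_0}(e))\}>0\qquad(n\ge n_0).
$$
There are finitely many cells, so one fixed disc centered at $z$ is admissible for all large $n$. The greedy choice then contradicts $\rho_n\to0$. This proves the Claim and Lemma~\ref{lem:critical}. \hfill$\square$

\section{Target-Recoverable Approximation on General Compact Sets}\label{app:thin}

We prove Lemma~\ref{lem:thin}. Put $k=\lceil m/2\rceil-1$, so that $2k<m$. Choose a smooth compactly supported $F:\R^m\to\R^m$ with $\|F-f\|_{\K}<\varepsilon$. Choose $\eta>0$ with $(1+\sqrt m)\,\eta\Lip(F)<\varepsilon$.

\medskip\noindent
\textbf{1. Pushing $\K$ toward a skeleton.}

For each set $I$ of $k+1$ coordinates, the projection $\pi_I(\K)$ is Lebesgue null in $\R^I$. We can therefore choose $t\in\R^m$ with $\pi_I(t)\notin\pi_I(\K)+\eta\mathbb Z^I$ for all such $I$. By compactness, there is $\gamma\in(0,\eta/2)$ such that each $x\in\K$ has at most $k$ coordinates with $\dist(x_j,t_j+\eta\mathbb Z)\le\gamma$.

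For $n\in\mathbb Z$, let $s_j$ equal $t_j+(n+\frac12)\eta$ on $[t_j+n\eta+\gamma,\ t_j+(n+1)\eta-\gamma]$. Interpolate affinely between these intervals, and put $s(x)=(s_1(x_1),\dots,s_m(x_m))$. Then $s$ moves points by at most $\sqrt m\,\eta/2$. The set $s(\K)$ lies in a finite part $P$ of the $k$-skeleton of a cubical grid. Smoothing the $s_j$ and averaging them with the identity shows that $s$ is a uniform limit of diffeomorphisms of $\R^m$.

\medskip\noindent
\textbf{2. Embedding a neighborhood of the skeleton.}

The polyhedron $P$ has positive codimension. Apply the holonomic approximation theorem \cite[Theorem 3.1.1]{em} to the $1$-jet section $x\mapsto(F(x),\mathrm{Id})$. It gives a diffeomorphism $h$ of $\R^m$ moving points by less than $\eta$, and a smooth map $G$ near $h(P)$, such that
$$
\|G-F\|<\varepsilon,\qquad\|DG-\mathrm{Id}\|_{\mathrm{op}}<\tfrac12 .
$$
Thus $\Phi=G\circ h$ has invertible derivative near $P$.

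Consider the triples $(x,y,A)$, where $x\ne y$ lie in two given open faces of $P$ and $A$ is an $m\times m$ matrix with $A(x-y)=\Phi(y)-\Phi(x)$. They form a smooth manifold of dimension at most $2k+m^2-m<m^2$. Its projection to the space of matrices is therefore null. So there is an arbitrarily small $A$ for which $\Psi=\Phi+A$ is injective on $P$ and has invertible derivative there. By compactness, $\Psi$ is a smooth embedding of an open neighborhood $V$ of $P$. We may assume $\|Ax\|<\varepsilon$ on $V$.

\medskip\noindent
\textbf{3. Passing to a module.}

Choose a diffeomorphism $\tilde s$ so close to $s$ that $\tilde s(\K)\subset V$ and $\tilde s$ moves points by less than $\sqrt m\,\eta$. Using a cutoff, take a smooth $\Theta:\R^m\to\R^m$ equal to $\Psi\circ\tilde s$ near $\K$. Then $\|\Theta-f\|_{\K}<4\varepsilon$.

Since $\Theta$ embeds a neighborhood of $\K$, there is $c>0$ with $\|\Theta(x)-\Theta(y)\|\ge c\|x-y\|$ on $\K$. Apply Assumption 2 on a ball containing $\K$, with $\delta<\min\{c,\varepsilon\}$. The resulting $H$ is injective on $\K$ and has error less than $5\varepsilon$. As $\varepsilon$ is arbitrary, the lemma follows. \hfill$\square$

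\section{The Obstruction Below the Threshold}\label{app:obstruction}

Let $C$ denote the Cantor set.

\begin{lemma}\label{lem:obstruction}
Let $a\ge1$, $b\ge0$ and $a+b=m$. Suppose that $\X$ contains disjoint homeomorphic copies of $[-1,1]^a$ and $[-1,1]^b\times C$. Then the conclusion of Theorem~\ref{th:main}(ii) holds under Assumption 3.
\end{lemma}

\noindent\textbf{Proof.} Identify the two copies with their models.

\medskip\noindent
\textbf{1. A Cantor set that is thin for every cascade.}

A uniformly bounded family of maps on $\X$ takes its values in one ball. Composing an equicontinuous family of this kind with a bounded equicontinuous family on that ball preserves both properties. By Assumption 3 and induction on the depth, the maps $\phi_N$ of all finite cascades therefore lie in an increasing union $\mathcal E_1\subset\mathcal E_2\subset\cdots$ of equicontinuous families on $\X$.

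Starting from $C_\emptyset=C$, choose nonempty clopen sets $C_w$, indexed by finite binary words, with $C_{w0}$ and $C_{w1}$ disjoint subsets of $C_w$. By equicontinuity, we can take them so small that
$$
\diam\phi(\{0\}\times C_w)\le4^{-n}\qquad(|w|=n\ge1,\ \phi\in\mathcal E_n).
$$
Put $C'=\bigcap_n\bigcup_{|w|=n}C_w$. Reading the address of a point as a binary expansion gives a continuous surjection $\kappa:C'\to[0,1]$.

For any cascade $\phi$ and all large $n$, the set $\phi(\{0\}\times C')$ is covered by $2^n$ sets of diameter at most $4^{-n}$. Its coordinate projections are therefore Lebesgue null. Hence each of its nonempty connected subsets is a single point.

\medskip\noindent
\textbf{2. The target.}

Write $\R^m=\R^a\times\R^b$, and let $e_1$ be the first coordinate vector of $\R^a$. Define
$$
f(u)=(u,0)\quad\text{on }[-1,1]^a,\qquad f(v,c)=(\kappa(c)e_1,v)\quad\text{on }[-1,1]^b\times C'.
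$$
Extend $f$ to a continuous map $\X\to[-1,1]^m$ by Tietze's theorem.

\medskip\noindent
\textbf{3. Accuracy and TR are incompatible.}

Suppose that a cascade $\phi$ satisfies TR and has error $\delta=\|\phi-f\|_{\X}<\frac12$. Fix $t\in[0,1-2\delta]$, and choose $c\in C'$ with $\kappa(c)=t$. For $(u,v)\in[-1,1]^m$, write
$$
\phi(u)-\phi(v,c)=(u-te_1,\,-v)+\bigl(E_1(u,v),E_2(u,v)\bigr).
$$
The error term is continuous and has norm at most $2\delta$. So the map
$$
(u,v)\longmapsto\bigl(te_1-E_1(u,v),\ E_2(u,v)\bigr)
$$
sends $[-1,1]^m$ into itself. By Brouwer's theorem it has a fixed point, and at this point $\phi(u)=\phi(v,c)$. TR gives $f(u)=f(v,c)$, that is, $u=te_1$ and $v=0$. We have shown that
$$
\{\phi(te_1):0\le t\le1-2\delta\}\subset\phi(\{0\}\times C').
$$
The left side is connected, so by Step 1 it is a single point. But $f$ is not constant on the segment $\{te_1:0\le t\le1-2\delta\}$. This contradicts TR. \hfill$\square$

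\medskip\noindent
\textbf{Proof of Theorem~\ref{th:main}(ii).} The domain contains two disjoint topological $d$-cubes. Take $a=d$ and $b=m-d$. Since $m<2d$, we have $b+1\le d$, so the second cube contains a copy of $[-1,1]^b\times C$. Apply Lemma~\ref{lem:obstruction}. The last assertion of the theorem follows because a convergent infinite cascade satisfies TR at every depth. \hfill$\square$

\medskip\noindent
\textbf{Proof of Theorem~\ref{th:general}(ii).} If $m$ is odd, take a cube of dimension $(m+1)/2$ and apply Theorem~\ref{th:main}(ii). If $m$ is even, take $\X=[-1,1]^{m/2}\times C_0\subset\R^{m/2+1}\subset\R^m$, where $C_0\subset\R$ is a Cantor set of Hausdorff dimension zero. This set has Hausdorff dimension $m/2$. Splitting $C_0$ into two nonempty clopen parts shows that Lemma~\ref{lem:obstruction} applies with $a=b=m/2$. \hfill$\square$

\end{document}
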